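# Seeded Search Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

Active generation asks for a generative model of a rare class of designs, learned by evaluating a black box. We determine how much of such a class can be generated in polynomial time from a single example, with no model of the black box. Suppose the example is drawn from a level set of prior mass $Z$, and a noticeable fraction of its random mutants are acceptable. We construct an autoregressive model whose samples are acceptable with high probability and are spread over prior mass about $Z^{\kappa/(1-\kappa)}$. Here $\kappa$ is the Kullback–Leibler contraction coefficient of the mutation kernel. For every i.i.d. prior and mutation kernel, we show that any smaller exponent requires $Z^{-\Omega(1)}$ evaluations. The upper bound rests on an algorithmic form of the hypercontractive inequality. It extends to autoregressive priors, gives a guarantee for the evidence lower bound, and yields polynomial-time generators for all landscapes with bounded-order epistasis.

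## 1 Introduction

Steinberg et al. (2025) introduced **active generation**, the task of learning a generative model of rare, fit designs from batches of black-box evaluations. Their method, variational search distributions (VSD), fits a model to the prior conditioned on high fitness. The initial data may hold only a few fit designs, such as a wild-type protein, in a space of $20^{237}$ sequences.

Their convergence analysis does not reach this regime. It relies on every design being evaluated infinitely often, and on the variational problem being solved exactly. This leaves a basic question open: *given a rare design and a polynomial budget, how large a family of fit designs can we learn to generate?*

There are two obvious methods. Screening draws from the prior gives diverse designs, but its cost is the reciprocal of their probability. Mutating the example is cheap, but stays in a Hamming ball whose mass is exponentially small in the sequence length.

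We show that the cheap method can be converted into a diverse one, and we find the exact price. Our contributions are: (1) an explicit autoregressive generator, guided by mutants of one seed; (2) a polynomial-time coverage guarantee for arbitrary black boxes, which depends on the rarity of the seed and not on the sequence length; (3) a matching lower bound; and (4) consequences for VSD's objective, for learned classifiers, and for Gaussian process and low-order landscapes.

## 2 Method

We first state the problem and define the generator. The guarantees follow in Section 2.4, with proofs in the appendices.

### 2.1 The Problem of Seeded Generation

Let $\mathcal X=\mathcal V^M$, with a product prior $p=\prod_i p_i$ such that $p_i(v)\ge b>0$. Write $\beta=\log(e/b)$. The fitness $f:\mathcal X\to\mathbb R$ is arbitrary. A *hit* is an element of $S=\{f\ge\tau\}$, and an evaluation returns the label $\mathbb 1_S(x)$.

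We are given one *seed* $s\sim\nu$, where $\nu\le e^Lp$ pointwise. The main example is $\nu=p(\cdot\mid f\ge\tau_0)$ for a level set of mass $Z=e^{-L}$.

A *mutant* of $s$ is a draw $s'\sim N(s,\cdot)$, where $N=\bigotimes_iN_i$ and each $N_i$ is a Markov kernel preserving $p_i$. We write $N\ell(s)=\mathbb E[\ell(s')]$. Thus $N\mathbb 1_S(s)$ is the hit rate of a mutagenesis library, which can be measured. Fix $\kappa\in(0,1)$ such that

$$
\mathrm{KL}(\mu N_i\,\|\,p_i)\le\kappa\,\mathrm{KL}(\mu\,\|\,p_i)\quad\text{for all } i,\mu,\qquad\text{and put}\qquad c:=\frac{\kappa}{1-\kappa}. \tag{1}
$$

The basic kernel is *$\eta$-resampling*, which redraws each site from $p_i$ with probability $\eta$. By convexity, $\kappa=1-\eta$ is valid for it. For uniform bits the least valid constant is $(1-\eta)^2$ (Ahlswede & Gács, 1976).

**Requirements & Desiderata.** We seek a generator $q$ that is:

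- **(R1) Fit:** its output is a hit with high probability.
- **(R2) Diverse:** $q\le e^Dp$ pointwise, with $D$ as small as possible.
- **(R3) Efficient:** it uses polynomially many evaluations and operations.
- **(D1) Amortized:** after training, it needs no evaluations.

Under (R2), any set containing half of the generated mass has prior mass at least $e^{-D}/2$. We call $e^{-D}$ the *coverage*.

### 2.2 Seeded Search Distributions

Let $\ell:\mathcal X\to(0,\infty)$ be a score. Having generated $x_{<i}$, we assess the next letter $v$ by completing the design with the suffix of a mutant:

$$
h_i(v):=\mathbb E_{s'\sim N(s,\cdot)}\big[\ell(x_{<i},v,s'_{>i})\big]. \tag{2}
$$

The function $h_i$ depends only on $x_{<i}$ and $s_{>i}$. For $t>0$, the *seeded search distribution* is

$$
q(x\mid s):=\prod_{i=1}^M\frac{p_i(x_i)\,h_i(x_i)^t}{\|h_i\|_t^t},\qquad \|h_i\|_t^t:=\sum_vp_i(v)h_i(v)^t. \tag{3}
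$$

Completions from the prior would almost never be hits, and so would give no usable signal. Completions from the seed keep the signal large. The seed's contribution shrinks by one site at each step, and none of it is copied into the output.

Algorithm 1 estimates (2) from a finite library.

> **Algorithm 1.** *Input:* seed $s$, label oracle $\mathbb 1_S$, parameters $t,\ell_{\min},J,D$.
>
> 1. Draw mutants $s^1,\dots,s^J\sim N(s,\cdot)$. Put $\ell=\max\{\mathbb 1_S,\ell_{\min}\}$.
> 2. For $i=1,\dots,M$:
>    - in one batch, evaluate $\hat h_i(v)=J^{-1}\sum_j\ell(x_{<i},v,s^j_{>i})$ for all $v\in\mathcal V$;
>    - draw $x_i$ from $\hat q_i\propto p_i\hat h_i^{\,t}$.
> 3. If $\prod_i\hat q_i(x_i)/p_i(x_i)\le e^{D-1}$, return $x$. Otherwise return a fresh draw from $p$.

### 2.3 Class Probability Estimation

To meet (D1) we replace the black box by a classifier, as VSD does. We run $B$ copies of Algorithm 1 in parallel, sharing the seed and library. We then fit a classifier to all the labels collected and use it in place of $\mathbb 1_S$. Training takes $M$ batches. The trained generator consists of the library and the classifier.

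### 2.4 Theoretical Analysis

All of our upper bounds come from one inequality. It limits both the loss in score relative to the mutants and the density relative to the prior.

**Theorem 2.1 (Algorithmic hypercontractivity).** *Let $\theta>\beta/(1-\kappa)$ and $t=\kappa\theta+\beta$. For every $\ell:\mathcal X\to(0,\infty)$,*

$$
\mathbb E_{s\sim p}\,\mathbb E_{x\sim q(\cdot\mid s)}\left[\left(\frac{N\ell(s)}{\ell(x)}\right)^{\theta}\left(\frac{q(x\mid s)}{p(x)}\right)^{\theta/t-1}\right]\le1. \tag{4}
$$

**Theorem 2.2 (Generation from one seed).** *Let $L\ge0$, $a\in(0,1]$ and $\gamma,\delta\in(0,\frac12]$. Put $\Lambda=\log(e/a)$ and*

$$
D=\frac{c}{1-\gamma}\left((1+\gamma)L+\log\frac1\delta+\frac{\beta\Lambda}{\gamma\kappa(1-\kappa)}\right)+2. \tag{5}
$$

*With the parameters in (9), Algorithm 1 has the following properties for every $S\subseteq\mathcal X$.*

1. *For every seed and library, its output law is at most $e^Dp$.*
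2. *If $s\sim\nu\le e^Lp$, its output misses $S$ with probability at most $3\delta+\mathbb P[N\mathbb 1_S(s)<a]$.*
3. *It uses $M$ batches, and its total cost is $\mathrm{poly}\big(M,|\mathcal V|,L,\beta,\frac1\delta,\frac1{1-\kappa}\big)\cdot(e/a)^{O(1/\gamma)}$.*

Fix $\kappa,b,\gamma,\delta$. If an inverse-polynomial fraction of the mutants are hits and $L\gg\log M$, we obtain coverage $Z^{(1+O(\gamma))c}$ in polynomial time. The next result shows that $c$ is the exact threshold.

**Theorem 2.3 (Optimality).** *Suppose all sites share the same $(p_1,N_1)$, and that the least constant $\kappa$ in (1) lies in $(0,1)$. For every $0<c'<c$ there is $\xi>0$ such that the following holds for all large $L$ and all $M\ge L/\xi$.*

*Take any randomized algorithm that receives a seed and makes at most $e^{\xi L}$ evaluations of $f$, training included. Let $q(\cdot\mid s)$ be its output law. Then there is $f:\mathcal X\to\{0,1,2\}$ such that, with $S=\{f\ge1\}$ and $S_0=\{f=2\}$, we have $p(S_0)\ge e^{-L}$ and $N\mathbb 1_S\ge\frac12$ on $S_0$, and yet*

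$$
\mathbb E_{s\sim p(\cdot\mid S_0)}\sum_{x\in S}\min\big\{q(x\mid s),\,e^{c'L}p(x)\big\}\le e^{-\xi L}. \tag{6}
$$

In particular, a generator with coverage $Z^{c'}$ almost never produces a hit on this landscape. The lower bound allows unlimited computation and uses no hardness assumption.

Three corollaries connect these results to the components of VSD. The first concerns the learned classifier.

**Corollary 2.1 (Amortization).** *Suppose $\mathbb 1_S$ belongs to a finite class $\mathcal C$. Take $B=\lceil\delta^{-1}\log(|\mathcal C|/\delta)\rceil$ in Section 2.3, and choose any member of $\mathcal C$ consistent with the labels. The trained generator satisfies parts 1 and 2 of Theorem 2.2, with $5\delta$ in place of $3\delta$.*

The second concerns the evidence lower bound (ELBO). In VSD, $g$ is the logarithm of the estimated class probability.

**Corollary 2.2 (ELBO).** *For any $g:\mathcal X\to\mathbb R$, let $q_s$ be the autoregressive model whose conditionals are proportional to $p_i(v)\exp\big((1-\kappa)\,\mathbb E\,g(x_{<i},v,s'_{>i})\big)$. For every seed law $\nu$,*

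$$
\mathbb E_{s\sim\nu}\big[\mathbb E_{q_s}g-\mathrm{KL}(q_s\|p)\big]\ \ge\ \mathbb E_{s\sim \nu}[Ng(s)]-c\,\mathrm{KL}(\nu\|p).
$$

The third concerns recurrent and transformer priors. Write such a prior as $x=G(\omega)$, where $\omega$ is uniform on $[0,1]^M$ and $G$ samples each letter by inversion. Given a seed, draw $\omega$ uniformly from the box $G^{-1}(s)$. Define mutants as $G(\omega')$, where $\omega'$ is an $\eta$-resampling of $\omega$.

**Corollary 2.3 (Autoregressive priors).** *If every conditional probability $p(v\mid x_{<i})$ is at least $b$, then Theorem 2.2 holds for these mutants with $\kappa=1-\eta$, after replacing $p_i$ by $p(\cdot\mid x_{<i})$. Completions use the suffix of $\omega'$.*

## 3 Related Work

We discuss guarantees for related problems first, and then the origins of our tools.

VSD builds on conditioning by adaptive sampling (Brookes et al., 2019), and has been extended to general utilities (Oliveira et al., 2025) and to flow models (Grewal et al., 2026). The closest finite-sample result we know is due to De Santi et al. (2026). They prove that a generator expands to all designs reachable by certifiable local steps. They assume a Lipschitz verifier in a kernel class, together with sampling and model-update oracles. We assume no model of the verifier, account for computation, and bound the size of what is reached.

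Koehler et al. (2024) show that Markov chains started from data recover the whole target, given a $k$th-order spectral gap and roughly $k$ examples. Their conclusion is stronger than ours, but $k$ can be exponential on rugged landscapes. Liu et al. (2024) obtain optimization and inference guarantees from chains that do not mix.

Trevisan et al. (2009) simulate any distribution of min-entropy deficiency $L$ against bounded tests, with no loss of entropy and a sampler of size $2^{O(L)}$. For the test $\mathbb 1_S$ and robust seeds, our theorems identify the entropy that must be given up to make the cost polynomial in $L$. High-entropy generation from many examples is also studied by Lempereur et al. (2026) and, for proteins, by Netti et al. (2026).

| Method | Main condition | Guarantee | Cost |
|---|---|---|---|
| Screening | none | exact conditional | $1/p(S)$ |
| VSD | correct surrogate, exact inference | convergence to the conditional | asymptotic |
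| Data-based initialization | $k$th-order spectral gap | whole target | about $k$ seeds |
| This paper | mutants of the seed are sometimes hits | optimal coverage exponent | one seed, polynomial time |

Tilting each letter by an estimated future value is standard in guided decoding (Yang & Klein, 2021). Etesami et al. (2020) use such tilts to make concentration of measure algorithmic, at a cost polynomial in $1/p(S)$. Our change is to take the completions from a mutated seed.

The link between $\kappa$ and hypercontractivity is due to Ahlswede & Gács (1976), and Lemma A.1 is a quantitative form of it. Our prefix–suffix hybrids follow the sum identity of Csiszár & Körner (1978). Comparing a process with a reversed one follows Jarzynski (1997). The lower bound uses random coding, with the auxiliary-variable description of $\kappa$ from Anantharam et al. (2013). The idea that robust solutions lie in large accessible regions appears in Baldassi et al. (2015).

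## 4 Applications

Theorem 2.2 needs some of the seed's mutants to be hits. We show that this is automatic on two standard families of landscapes once the threshold is lowered slightly. Throughout, $p(f\ge\tau_0)\ge e^{-L}$, the seed is drawn from $p(\cdot\mid f\ge\tau_0)$, and $\varepsilon,\delta\in(0,\frac12]$. The $O(1)$ terms do not depend on $M$, $L$ or $f$.

### 4.1 Fitness Landscapes

A landscape has *order $d$* if it is a sum of terms that each involve at most $d$ sites. Maximizing such a landscape is already NP-hard for $d=2$. Its scale $\Delta$ at rarity $e^{-L}$ is defined by

$$
\Delta^2:=\max_{\mu\le e^Lp}\mathbb E_\mu(f-\mathbb E_pf)^2 .
$$

**Corollary 4.1.** *Let $f$ have order $d$, and let $\tau=\tau_0-\varepsilon\Delta$. For fixed $d,\varepsilon,\delta,b$, an amortized generator can be learned and sampled in polynomial time, with miss probability at most $6\delta$ and*

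$$
D\le 96\,d^2L/(\varepsilon^2\delta)+O(1).
$$

**Corollary 4.2.** *Let $f$ be a centred Gaussian process with $\mathbb E(f(x)-f(x'))^2\le2\bar d\,\mathrm{Ham}(x,x')/M$, where $\bar d\ge1$. Let $\tau=\tau_0-\varepsilon\sqrt{2L}$, where $\tau_0$ may depend on $f$. Algorithm 1 achieves*

$$
D\le24\,\bar dL/\varepsilon^2+O(1)
$$

*in polynomial time, with miss probability at most $3\delta+2e^{-L}+2e^{-\varepsilon^2M/(24\bar d)}$.*

This covers the categorical kernel $\exp(-\bar d\,\mathrm{Ham}/M)$. The quantity $\sqrt{2L}$ is the scale of a standard normal quantile at probability $e^{-L}$.

### 4.2 Precision and Diversity

The hit bound for VSD counts repeated designs, whereas its empirical measures do not. Requirement (R2) controls repeats directly. Under a uniform prior, $n$ samples contain a repeat with probability at most $n^2e^D|\mathcal V|^{-M}$. By Hoeffding's inequality, a sample lies within Hamming distance $(1-1/|\mathcal V|)M-r$ of the seed with probability at most $e^{D-2r^2/M}$. So when $D=o(M)$, the generated hits are essentially as far from the seed as random sequences are.

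Mean-field models cannot match this coverage. On uniform signs, take $f(x)=\sum_{j\le M/2}x_{2j-1}x_{2j}$. A product law $q$ with means $m_i$ satisfies

$$
\mathbb E_qf\le\tfrac12\sum_im_i^2\le\mathrm{KL}(q\|p),\qquad \mathrm{Var}_qf\le M/2 .
$$

A hit rate of $\frac12$ therefore forces $\mathrm{KL}(q\|p)\ge\tau-\sqrt M$. For $1\ll L\ll M$, the relevant thresholds and $\Delta$ are of order $\sqrt{LM}$. Mean-field models then need $D=\Omega(\sqrt{LM})$, while Corollary 4.1 gives $D=O(L)$.

## 5 Conclusion

One design of rarity $Z$ that tolerates mutation can be expanded, in polynomial time, into a generator of fit designs with coverage about $Z^{\kappa/(1-\kappa)}$. No black-box method improves this exponent without $Z^{-\Omega(1)}$ evaluations.

The generator need not recover the whole conditional distribution, and its guarantee is for a random seed. Our polynomial is large and training uses $M$ batches, so the result does not yet give a laboratory protocol. Whether the same exponent can be reached in a few batches remains open.

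## A Theoretical Analysis of the Generator

### A.1 Auxiliary results

We begin with a one-site inequality. It is the only place where the upper bound uses (1).

**Lemma A.1.** *If $\theta>0$ and $t=\kappa\theta+\beta$, then $\|N_ih\|_\theta\le\|h\|_t$ for every $h:\mathcal V\to(0,\infty)$.*

*Proof.* Drop the index $i$. Define

$$
\mu=p\,\frac{(Nh)^\theta}{\|Nh\|_\theta^\theta},\qquad \varrho=\frac{\mu N}{p},\qquad K=\mathbb E_p[\varrho\log\varrho].
$$

Then $0\le\varrho\le1/b$ and $\mathbb E_p\varrho=1$. By (1), $K\le\kappa\,\mathrm{KL}(\mu\|p)$. The definition of $\mu$ and Jensen's inequality give

$$
\log\|Nh\|_\theta=\mathbb E_\mu\log Nh-\frac{\mathrm{KL}(\mu\|p)}{\theta}\le\log\mathbb E_p[\varrho h]-\frac K{\kappa\theta}.
$$

Put $r=1/(t-1)>0$. By Hölder's inequality,

$$
\log\mathbb E_p[\varrho h]\le\log\|h\|_t+\frac1{1+r}\log\mathbb E_p\varrho^{1+r}.
$$

The function $y\mapsto r(1+r)b^{-r}y\log y-y^{1+r}$ has second derivative $r(1+r)(b^{-r}-y^r)/y$, so it is convex on $[0,1/b]$. Jensen's inequality then gives $\mathbb E_p\varrho^{1+r}\le1+r(1+r)b^{-r}K$. Hence

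$$
\log\|Nh\|_\theta\le\log\|h\|_t+\Big(rb^{-r}-\frac1{\kappa\theta}\Big)K.
$$

Finally, $b^r/r\ge1/r-\log(1/b)=t-\beta=\kappa\theta$, so the last term is at most zero. ∎

The next lemma constructs a process that generates the seed from the design, running from right to left.

**Lemma A.2.** *Let $h_i$ be as in (2). For each $x$,*

$$
\tilde q(s\mid x):=\prod_{i=1}^M\frac{p_i(s_i)\,(N_ih_i)(s_i)^\theta}{\|N_ih_i\|_\theta^\theta}
$$

*is a probability distribution in $s$. Moreover, for all $x$ and $s$,*

$$
\prod_{i=1}^M\frac{(N_ih_i)(s_i)}{h_i(x_i)}=\frac{N\ell(s)}{\ell(x)}.
$$

*Proof.* The function $h_i$ depends on $s$ only through $s_{>i}$. So the $i$th factor of $\tilde q$ depends only on $s_{\ge i}$, and it sums to one over $s_i$. Summing over $s_1$, then $s_2$, and so on proves the first claim.

For the second, let $H_i=\mathbb E\,\ell(x_{\le i},s'_{>i})$. Then $h_i(x_i)=H_i$. Since sites mutate independently, $(N_ih_i)(s_i)=H_{i-1}$. The product telescopes to $H_0/H_M=N\ell(s)/\ell(x)$. ∎

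### A.2 The main inequality

From now on, write $R=N\ell(s)/\ell(x)$ and $w=q(x\mid s)/p(x)$.

**Proof of Theorem 2.1.** By (3), $w^{1/t}=\prod_ih_i(x_i)/\|h_i\|_t$. Lemmas A.1 and A.2 give

$$
\frac{\tilde q(s\mid x)}{p(s)}\ \ge\ \prod_i\left(\frac{(N_ih_i)(s_i)}{h_i(x_i)}\cdot\frac{h_i(x_i)}{\|h_i\|_t}\right)^{\theta}=R^\theta w^{\theta/t}.
$$

Multiply both sides by $p(s)p(x)=p(s)\,q(x\mid s)/w$ and sum over $(s,x)$. The left side sums to one by Lemma A.2. The right side sums to the expectation in (4). ∎

We now separate the two conclusions contained in (4).

**Lemma A.3.** *In the setting of Theorem 2.1, suppose $\ell\le1$. Draw $s\sim\nu\le e^Lp$ and $x\sim q(\cdot\mid s)$. Each of the following holds with probability at least $1-\delta$:*

$$
\ell(x)\ge N\ell(s)\,e^{-L/\theta}\,\delta^{1/t}, \tag{7}
$$

$$
\log w\le\frac t{\theta-t}\Big(L+\log\frac1\delta+\theta\log\frac1{N\ell(s)}\Big). \tag{8}
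$$

*Proof.* Note that $t<\theta$. Theorem 2.1 gives $\mathbb E[R^\theta w^{\theta/t-1}]\le e^L$. Markov's inequality and $R\ge N\ell(s)$ yield (8).

We also have $\mathbb E[w^{-1}]=1$ and

$$
R^t=\big(R^\theta w^{\theta/t-1}\big)^{t/\theta}\big(w^{-1}\big)^{1-t/\theta}.
$$

Hölder's inequality gives $\mathbb E R^t\le e^{Lt/\theta}$, and Markov's inequality yields (7). ∎

**Remark A.1.** The lemma also applies to noisy measurements $y$, with $\ell(x)=\ell_{\min}+(1-\ell_{\min})\,\mathbb P[y\ge\tau\mid x]$. Noisy labels give unbiased estimates of (2), and $\theta$ trades the hit probability in (7) against the coverage in (8). We state the sharp exponent for exact labels.

### A.3 Performance analysis

**Proof of Theorem 2.2.** Choose

$$
\begin{gathered}
\theta=\frac{\gamma L}{\Lambda}+\frac{\beta}{\gamma\kappa(1-\kappa)},\qquad t=\kappa\theta+\beta,\qquad \ell_{\min}=\frac{a\delta}{2}\,e^{-\Lambda/\gamma},\\
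J=\left\lceil\frac{32M^2t^2}{\delta^2\ell_{\min}^2}\log\frac{4M|\mathcal V|}{\delta}\right\rceil .
\end{gathered}\tag{9}
$$

The algorithm makes $M|\mathcal V|J$ evaluations, which proves part 3. Its last step ensures that the output law is at most $(e^{D-1}+1)p\le e^Dp$, which proves part 1. It remains to prove part 2.

*The exact generator.* Suppose $N\mathbb 1_S(s)\ge a$, and that $x$ satisfies (7) and (8). Since $L/\theta\le\Lambda/\gamma$ and $t\ge1$, (7) gives $\ell(x)\ge2\ell_{\min}$. Outside $S$ we have $\ell=\ell_{\min}$, so $x\in S$.

Next, $\beta/\theta\le\gamma\kappa(1-\kappa)$ implies

$$
\frac t{\theta-t}\le c\,\frac{1+\gamma(1-\kappa)}{1-\gamma\kappa}\le\frac c{1-\gamma}.
$$

Together with $\log(1/N\ell(s))\le\Lambda$, this turns (8) into $\log w\le D-2$.

*Estimation error.* Given $s$, draw $x\sim q(\cdot\mid s)$ independently of the library. Call $x$ *accurate* if, along its prefixes,

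$$
|\hat h_i(v)-h_i(v)|\le\frac{\delta\,\ell_{\min}}{8Mt}\quad\text{for all } i,v.
$$

By Hoeffding's inequality and a union bound, $x$ is accurate with probability at least $1-\delta/2$.

For accurate $x$, the bound $h_i\ge\ell_{\min}$ gives $|\log(\hat h_i/h_i)|\le\delta/(4Mt)$. Each normalized conditional is then correct to within a factor $e^{\pm\delta/(2M)}$. Writing $\hat q(x)=\prod_i\hat q_i(x_i)$, we obtain

$$
|\log\hat q(x)-\log q(x\mid s)|\le\delta/2.
$$

*Conclusion.* Given the seed and library, let $\mathcal G$ be the set of accurate $x$ that satisfy (7) and (8). Then $\mathbb E\,q(\mathcal G\mid s)\ge1-5\delta/2$, so $\mathbb E\,\hat q(\mathcal G)\ge1-3\delta$. When $N\mathbb 1_S(s)\ge a$, every element of $\mathcal G$ is a hit and passes the final check. ∎

### A.4 Consequences

**Proof of Corollary 2.1.** We use the argument of Blumer et al. (1987). Condition on the seed and library, so that the $B$ runs are i.i.d. Call a classifier *bad* if, with probability more than $\delta$, it mislabels some design evaluated during a run. The probability that some bad classifier is consistent with all $B$ runs is at most $|\mathcal C|e^{-\delta B}\le\delta$.

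For any other classifier, run the true and trained generators with the same randomness. They agree with probability at least $1-\delta$. This proves part 2. Part 1 holds for every label function. ∎

**Proof of Corollary 2.2.** Apply Theorem 2.1 to $\ell=\exp(g/(c\theta))$ and let $\theta\to\infty$. Since $t/\theta\to\kappa$ and $\kappa/c=1-\kappa$, the generator (3) converges to $q_s$. Also $R^\theta\to\exp((Ng(s)-g(x))/c)$ and $\theta/t-1\to1/c$. All sums are finite, so

$$
\mathbb E_{s\sim p}\mathbb E_{x\sim q_s}\exp\Big(\frac1c\Big[Ng(s)-g(x)+\log\frac{q_s(x)}{p(x)}\Big]\Big)\le1.
$$

Apply Jensen's inequality in $x$. Then apply the entropy inequality $\mathbb E_\nu F\le\mathrm{KL}(\nu\|p)+\log\mathbb E_pe^F$ in $s$. ∎

**Proof of Corollary 2.3.** The latent seed has density $\nu(G(\omega))/p(G(\omega))\le e^L$ on $[0,1]^M$. We repeat the proof on this product space with the score $\ell\circ G$, replacing sums by integrals.

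Given a prefix, $h_i$ is constant on the interval assigned to each next letter, and these intervals have length at least $b$. On such functions, $\eta$-resampling acts exactly as it does on the finite alphabet with law $p(\cdot\mid x_{<i})$. So Lemma A.1 applies with $\kappa=1-\eta$.

Finally, $h_i$ and $\hat h_i$ depend on the latent prefix only through its letters. The induced generator is therefore autoregressive in $x$, and its likelihood ratio to $p$ equals the latent one. The remaining steps are unchanged. ∎

For the applications, use $\eta$-resampling with $\kappa=1-\eta$ and $a=\gamma=\frac12$. By (5) and Markov's inequality,

$$
D\le 3L/\eta+O(1),\qquad \mathbb P[N\mathbb 1_S(s)<\tfrac12]\le2\,\mathbb P[s'\notin S]. \tag{10}
$$

**Proof of Corollary 4.1.** We may assume $\Delta>0$. Let $\psi(\eta)=\mathbb E(f(s')-f(s))^2$. Each term of this square involves at most $2d$ sites, so $\psi$ is a polynomial of degree at most $2d$, with $\psi(0)=0$. Both $s$ and $s'$ have laws at most $e^Lp$, so $0\le\psi\le4\Delta^2$ on $[0,1]$.

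Markov's polynomial inequality states that $\max_{[0,1]}|P'|\le2n^2\max_{[0,1]}|P|$ when $\deg P\le n$ (Borwein & Erdélyi, 1995). Applied to $\psi-2\Delta^2$, it gives $\psi(\eta)\le16d^2\Delta^2\eta$. With $\eta=\varepsilon^2\delta/(32d^2)$,

$$
\mathbb P[s'\notin S]\le\frac{\psi(\eta)}{\varepsilon^2\Delta^2}\le\frac\delta2 .
$$

The label is a linear threshold function of $F\le(M|\mathcal V|)^d$ indicator features. This class has VC dimension at most $F+1$, so by Sauer's lemma it contains at most $(|\mathcal X|+1)^{F+1}$ functions on $\mathcal X$. Linear programming finds a consistent one. The result follows from (10) and Corollary 2.1. ∎

**Proof of Corollary 4.2.** Take $\eta=\varepsilon^2/(8\bar d)$. More than $2\eta M$ sites are resampled with probability at most $e^{-\eta M/3}$, whatever $s$ and $f$ are.

For a fixed pair of designs within distance $2\eta M$, the increment of $f$ has variance at most $4\bar d\eta=\varepsilon^2/2$. It therefore exceeds $\varepsilon\sqrt{2L}$ with probability at most $e^{-2L}$. The joint law of $(f,s,s')$ is at most $e^L$ times the law in which $s\sim p$ independently of $f$. Hence $\mathbb P[s'\notin S]\le e^{-\eta M/3}+e^{-L}$, and (10) completes the proof. ∎

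## B A Black-Box Lower Bound

We hide many clusters of hits at random. There are enough of them for the seeds to have mass $e^{-L}$, but too few for an algorithm to find a second cluster.

**Proof of Theorem 2.3.**

*An auxiliary variable.* Choose $\mu$ such that $\mathrm{KL}(\mu N_1\|p_1)/\mathrm{KL}(\mu\|p_1)>c'/(1+c')$. For $0<\lambda<b$, let $U\sim\mathrm{Bernoulli}(\lambda)$. Draw $X$ from $\mu$ if $U=1$, and from $(p_1-\lambda\mu)/(1-\lambda)$ otherwise. Let $X'\sim N_1(X,\cdot)$. Both $X$ and $X'$ have law $p_1$. As $\lambda\to0$, their mutual informations with $U$ satisfy

$$
I:=I(U;X)=\lambda\,\mathrm{KL}(\mu\|p_1)+O(\lambda^2),\qquad I':=I(U;X')=\lambda\,\mathrm{KL}(\mu N_1\|p_1)+O(\lambda^2).
$$

Data processing gives $I'\le I$. We can therefore fix $\lambda$, and then $0<\zeta<I'/6$, such that

$$
c'l<I'-5\zeta,\qquad\text{where } l:=I-I'+8\zeta.
$$

Put $n=\lfloor L/l\rfloor$ and $\xi=\min\{l,\zeta/(2l)\}$. For large $L$ we have $n\le M$, $\xi L\le\zeta n$ and $c'L\le n(I'-5\zeta)$. The landscape will depend only on the first $n$ sites.

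*One cluster.* For $u\in\{0,1\}^n$, define

$$
\iota(u,x)=\sum_{i\le n}\log\frac{\mathbb P[X=x_i\mid U=u_i]}{p_1(x_i)},
$$

and define $\iota'$ in the same way using $X'$. Let

$$
\begin{aligned}
B(u)&=\{x:\iota'(u,x)\ge n(I'-\zeta)\},\\
A(u)&=\{x:|\iota(u,x)-nI|\le\zeta n,\ \ N\mathbb 1_{B(u)}(x)\ge\tfrac12\},\\
C(u)&=A(u)\cup B(u).
\end{aligned}
$$

A random $u$ will have i.i.d. coordinates distributed as $U$. Both $e^\iota$ and $e^{\iota'}$ have mean one over $x\sim p$ for fixed $u$, and over random $u$ for fixed $x$. Markov's inequality gives

$$
p(A(u))\le e^{-n(I-\zeta)},\qquad p(C(u))\le2e^{-n(I'-\zeta)},\qquad \mathbb P_u[x\in C(u)]\le2e^{-n(I'-\zeta)}. \tag{11}
$$

Let $\mathbb Q$ be the law under which the pairs $(u_i,x_i)$, $i\le n$, are i.i.d. copies of $(U,X)$, and the other sites follow the prior. By the law of large numbers, $\iota(u,x)/n\to I$ in probability, and a mutant of $x$ lies in $B(u)$ with probability tending to one. Hence $\mathbb Q[x\in A(u)]\to1$.

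*The landscape.* Draw $K=\lceil e^{n(I'-6\zeta)}\rceil$ independent words $u^1,\dots,u^K$. Put $f_u=\mathbb 1_{A(u)}+\mathbb 1_{C(u)}$ and $f=\max_jf_{u^j}$. Then $S_0=\bigcup_jA(u^j)$ and $S=\bigcup_jC(u^j)$. In particular, $N\mathbb 1_S\ge\frac12$ on $S_0$.

For fixed $x$, a change of measure gives

$$
r(x):=\mathbb P_u[x\in A(u)]\ge e^{-n(I+\zeta)}\,\mathbb Q[x\in A(u)\mid x].
$$

We have $1-(1-r)^K\ge\frac12\min\{1,Kr\}$, and $Ke^{-n(I+\zeta)}\le1$ for large $n$. Averaging over $x\sim p$ shows that, for large $n$,

$$
\mathbb E\,p(S_0)\ge\tfrac14Ke^{-n(I+\zeta)}. \tag{12}
$$

*The algorithm stays in one cluster.* Let $V(s)$ denote the sum in (6). Fix $u^1$ and a seed $s\in A(u^1)$, and run the algorithm against $f_{u^1}$. Its queries and its output form at most $2e^{\zeta n}$ points, which are independent of the other words. By (11), the probability that any of them lies in $\bigcup_{j\ge2}C(u^j)$ is at most

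$$
2e^{\zeta n}\,(K-1)\,2e^{-n(I'-\zeta)}\le4e^{-4\zeta n}.
$$

Outside this event, the run against $f$ with the same randomness is identical, and its output is not in $S\setminus C(u^1)$. Therefore

$$
\mathbb E[V(s)\mid u^1]\le e^{c'L}p(C(u^1))+4e^{-4\zeta n}\le6e^{-4\zeta n}.
$$

*Fixing an instance.* Let $\bar V$ be the left side of (6), taken to be zero if $S_0$ is empty. Then $p(S_0)\bar V\le\sum_j\sum_{s\in A(u^j)}p(s)V(s)$. By symmetry and (11),

$$
\mathbb E[p(S_0)\bar V]\le6Ke^{-n(I+3\zeta)}.
$$

Combining this with (12), for large $n$,

$$
\mathbb E\big[p(S_0)(1-e^{\zeta n}\bar V)\big]\ge Ke^{-n(I+\zeta)}\big(\tfrac14-6e^{-\zeta n}\big)\ge e^{-nl}\ge e^{-L}.
$$

So some choice of the words satisfies $p(S_0)(1-e^{\zeta n}\bar V)\ge e^{-L}$. For that choice, $p(S_0)\ge e^{-L}$ and $\bar V\le e^{-\zeta n}\le e^{-\xi L}$. ∎
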